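# Averaging prediction market prices: an exact approach

Claude

*Autonomous unpublished manuscript*

## Abstract

When traders drawn from a fixed population take turns with an automated market maker, the price keeps moving, and its time average is generally a biased estimate of the Walrasian equilibrium. We ask whether some average of the prices is exactly right at fixed liquidity. For the logarithmic market scoring rule and exponentially distributed wealth, we find the stationary distribution of the price explicitly. The formula covers any number of outcomes, any belief distribution, and a family of traders running from risk neutrality to arbitrarily high risk aversion. It implies that an exponentially tilted Rényi average of the prices converges to the equilibrium at every liquidity. For traders who spend their wealth on a fixed bundle, we solve the model for every smooth cost function. There the ordinary average is exact for all populations if and only if wealth is exponential.

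## 1 Introduction and literature review

A long line of work reads prediction market prices as summaries of traders' beliefs, usually through the Walrasian equilibrium [18, 24]. Frongillo, Della Penna and Reid [14] let traders arrive independently at a cost-function market maker [1] and relate the resulting prices to stochastic mirror descent. They raise the question of the stationary distribution of the price. Their theorem, however, concerns the point where the expected price change vanishes, in the limit of infinite liquidity. They recommend averaging the prices and letting liquidity grow like $\sqrt t$, which makes the market maker's worst-case loss unbounded.

Related descriptions of prices are also mostly limits or approximations. Binary markets of risk-neutral traders with small wealth are treated in [19], and a diffusion approximation for a repeated market in [4]. For a fixed set of returning traders, [10] computes the market maker's bias to first order and [25] studies the limiting price. In optimization, averaged stochastic gradient descent generally has a bias proportional to its step size, which extrapolation reduces but does not remove [9]. The bias does vanish when the expected update is linear in the quantity being averaged [2].

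We ask whether the limit is needed: **is there an average of the prices that recovers the equilibrium exactly in a thin market?** As in [14], beliefs and wealth are independent. Beliefs are arbitrary, and we take wealth to be exponential.

There are three results. Theorem 1 gives the stationary distribution under the logarithmic market scoring rule (LMSR) for a one-parameter family of traders. The family includes the budget-constrained risk-neutral traders of [18, 19, 7], with any number of outcomes. One member, an incremental Kelly bettor, produces a linear recursion whose stationary law is known to be a Dirichlet process mean [13, 21]; see [15] for a recent use in physics. The other members are nonlinear, and to our knowledge had not been solved.

Theorem 2 answers the question. Treat each past price as if it were a trader's belief, and combine the resulting losses by an exponential tilt, as in [17]. In the long run this reproduces the market's entire objective function, up to a constant. Minimizing it recovers the equilibrium at any fixed liquidity, even when the ordinary average is off by order $b^{-1/2}$ at liquidity $b$ (Section 5).

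Theorem 3 concerns market orders and general cost functions. The stationary law is then a Gibbs distribution that depends on the orders only through their equilibrium, and its mean price is that equilibrium. No other wealth distribution of finite variance makes the ordinary average always exact, whichever cost function is used.

## 2 Model

There are $n\ge2$ outcomes and one contract for each. Write $\Delta$ for the probability simplex, $\Delta^\circ$ for its relative interior, and $|x|=\sum_i|x_i|$. Products, quotients and powers of vectors are coordinatewise. We write $\mu(h)$ for $\int h\,d\mu$. The positive constants $c,K$ may change from line to line.

The market maker has a convex cost function $C$ with $C(s+a\mathbf 1)=C(s)+a$, and quotes $\pi=\nabla C(s)$ at share vector $s$. Cash is equivalent to the bundle $\mathbf 1$. A debt-free trader with wealth $W$ can therefore be taken to spend exactly $W$ on a bundle $x\ge0$, where $x_i$ is her final wealth in outcome $i$.

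Traders are i.i.d. Each has a belief $p\sim\mathcal P$ on $\Delta$, where $\Pr[p_i>0]>0$ for every $i$. Her wealth is independent of $p$ and, unless stated otherwise, exponential with mean $\overline W$.

Outside Section 4 the market maker is the LMSR with liquidity $b$. With $w=e^{s/b}$, we have $C=b\log|w|$ and $\pi=w/|w|$. Put
$$\theta:=b/\overline W .$$
Fix a risk parameter $\gamma\in[0,\infty)$. For $a,a'\ge0$ define
$$a\oplus a':=(a^{1/\gamma}+a'^{1/\gamma})^{\gamma},\qquad \|x\|:=x_1\oplus\dots\oplus x_n,$$
where $\oplus$ is the maximum if $\gamma=0$. A trader moves the market to
$$w'=w\oplus rp,\qquad\text{with } r>0 \text{ determined by } |w'|=e^{W/b}|w|. \tag{1}$$

For $\gamma=0$, this is the optimal trade of a risk-neutral trader. Indeed $p_i\le w_i'/r$, with equality for each contract she buys, and these are the optimality conditions of her convex program.

For $\gamma>0$, a unit-wealth trader with constant relative risk aversion (CRRA) $\gamma$ has, at fixed prices $q$, the demand
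$$x(p,q)=\frac{(p/q)^{1/\gamma}}{q\cdot(p/q)^{1/\gamma}}.$$
Along the path $r\mapsto w\oplus rp$, shares are always bought in the direction $x(p,\pi)$, where $\pi$ is the current price. So (1) describes a trader who follows her fixed-price demand in infinitesimal instalments. At $\gamma=1$ she is the Kelly bettor of [14], and $\pi'=e^{-W/b}\pi+(1-e^{-W/b})p$.

The trade (1) also maximizes expected utility in a single step, for the marginal utility $u'(x)=(1-e^{-x/\gamma b})^{-\gamma}$. This is because $p_iu'(x_i)=w_i'/r$ whenever $p_i>0$. Up to scale, this utility tends to the CRRA utility as $b\to\infty$.

Finally, let $D$ be the Rényi divergence of order $1/\gamma$, and $f$ its mean over the population:
$$D(p,q):=\frac{1}{1-\gamma}\log\|p\,q^{\gamma-1}\|,\qquad f(q):=\mathbb E\,D(p,q). \tag{2}$$
At $\gamma=1$ we read $D$ as the KL divergence. The function $D$ is nonnegative and convex in $q$, and $-\nabla_qD$ is the fixed-price demand (a subgradient if $\gamma=0$). Thus $f$ is, up to scale, the market's mirror descent objective in the sense of [14]. It is the dual of Eisenberg's program, and its unique minimizer $\pi^*\in\Delta^\circ$ is the Walrasian equilibrium [11, 5]. See [22] for the link between such markets and Rényi divergences.

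## 3 Stationarity at finite liquidity

We first construct the candidate distribution. Let $\hat p_1,\hat p_2,\dots$ be independent copies of $\hat p:=p/\|p\|$, and let $B_1,B_2,\dots$ be independent $\mathrm{Beta}(\theta,1)$ variables. Put $\bar B_k=(1-B_k^{1/\gamma})^\gamma$, or $\bar B_k=1$ if $\gamma=0$. Define
$$U:=\bigoplus_{k\ge1}B_1\cdots B_{k-1}\bar B_k\,\hat p_k,\qquad \mu(h):=\frac{\mathbb E\big[h(U/|U|)\,|U|^{-\theta}\big]}{\mathbb E\,|U|^{-\theta}}. \tag{3}$$
Almost surely $\|U\|=1$ and all coordinates of $U$ are positive. Hence $\mu$ is a probability measure on $\Delta^\circ$.

**Theorem 1.** *For every $\gamma\ge0$, $\theta>0$ and $\mathcal P$, the measure $\mu$ is the unique stationary distribution of the price. From any starting price, the law of $\pi_t$ converges to $\mu$ exponentially fast in Wasserstein distance. Moreover, there is a constant $A>0$ such that*
$$\int\|z\pi\|^{-\theta}\,\mu(d\pi)=A\exp\big(-\theta\,\mathbb E\log\|zp\|\big)\qquad\text{for all } z\in(0,\infty)^n. \tag{4}$$

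*Proof.* We prove (4), deduce from it a balance identity for each contract, and add these identities to obtain stationarity. A coupling then gives uniqueness and convergence.

*Step 1: the transform.* By (3), it is enough to show
$$\mathbb E\|zU\|^{-\theta}=\exp\big(-\theta\,\mathbb E\log\|z\hat p\|\big). \tag{5}$$
Suppose $\gamma>0$. Then $B_k^{1/\gamma}\sim\mathrm{Beta}(\gamma\theta,1)$. By the stick-breaking construction [21], $U^{1/\gamma}=\int\hat p^{1/\gamma}\,G(dp)$ for a Dirichlet process $G$ with parameter $\gamma\theta\mathcal P$. The Cifarelli–Regazzini identity [6] states that
$$\mathbb E\Big(\int h\,dG\Big)^{-\gamma\theta}=\exp\Big(-\gamma\theta\int\log h\,d\mathcal P\Big)$$
for $h$ bounded between positive constants. Taking $h=\|z\hat p\|^{1/\gamma}$ gives (5).

Suppose $\gamma=0$. By homogeneity we may assume $z\ge\mathbf 1$. Let $B_0$ be a further $\mathrm{Beta}(\theta,1)$ variable. The left side of (5) equals $\Pr[B_0\|zU\|\le1]$. The products $B_0\cdots B_{k-1}$ form a Poisson process on $(0,1)$ with intensity $\theta\,dr/r$, marked by the $\hat p_k$. The event says that no point has $r>1/\|z\hat p\|$, so its probability is the right side of (5).

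*Step 2: balance.* Define an infinite measure on $(0,\infty)^n$ by
$$m(g):=\int_0^\infty\!\!\int g(\rho\pi)\,\mu(d\pi)\,\rho^{\theta-1}d\rho .$$
By (4), every measurable $\chi\ge0$ satisfies
$$\int\chi(\|zw\|)\,m(dw)=A\,e^{-\theta\,\mathbb E\log\|zp\|}\int_0^\infty\chi(\rho)\rho^{\theta-1}d\rho. \tag{6}$$
We claim that for each $i$ and every measurable $g\ge0$,
$$\theta\int m(dw)\;\mathbb E\int_0^\infty g(w\oplus rp)\,\partial_r\log(w_i\oplus rp_i)\,dr=m(g). \tag{7}$$
This is an identity of Mecke type. Measures like $m$ arise for gamma processes [23] and, when $\gamma=0$, for maxima of Poisson points [3]. Both sides of (7) are integrals of $g$ against a measure, so it suffices to check a determining class of functions.

For $\gamma>0$, substitute $y=w^{1/\gamma}$, $a=p^{1/\gamma}$ and $\ell=r^{1/\gamma}$. The new point is $y+\ell a$, and the differential in (7) becomes $\gamma a_i\,d\ell/(y_i+\ell a_i)$. By (6),
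$$\Lambda(\zeta):=m(e^{-\zeta\cdot y})=c\exp\big(-\gamma\theta\,\mathbb E\log(\zeta\cdot a)\big),\qquad\zeta\in(0,\infty)^n.$$
For $g=y_ie^{-\zeta\cdot y}$, the left side of (7) is
$$\gamma\theta\,\Lambda(\zeta)\,\mathbb E\frac{a_i}{\zeta\cdot a}=-\partial_i\Lambda(\zeta)=m(g).$$
Uniqueness of Laplace transforms proves (7).

For $\gamma=0$, (6) gives
$$M(z):=m\{w\le z\}=c\exp\big(\theta\,\mathbb E\log\min_j z_j/p_j\big), \tag{8}$$
where $z_j/0=\infty$. Let $M_i(x)$ be $M(z)$ with $z_i$ replaced by $x$. It is locally Lipschitz, tends to $0$ as $x\downarrow0$, and for almost every $x$ satisfies
$$M_i'(x)=\frac\theta x\,M_i(x)\,\Pr\Big[x/p_i\le\min_{j\ne i}z_j/p_j\Big].$$
The differential in (7) is now $1\{rp_i>w_i\}\,dr/r$. Take $g=1\{w\le z\}$ and substitute $x=rp_i$. The left side of (7) becomes $\int_0^{z_i}M_i'(x)\,dx=M(z)$, as required.

*Step 3: stationarity.* Write $w_r=w\oplus rp$. Since wealth is exponential, the trader goes beyond $r$ with probability $(|w|/|w_r|)^\theta$. Her stopping value of $r$ therefore has density
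$$\theta\,|w|^\theta|w_r|^{-\theta}\sum_i\frac{w_{r,i}}{|w_r|}\,\partial_r\log w_{r,i}.$$
Let $\nu(dw)=|w|^{-\theta}m(dw)$. Integrating against $\nu$ cancels the factor $|w|^\theta$. Applying (7) to each term of the sum gives
$$\int\mathbb E[g(w')\mid w]\,\nu(dw)=\sum_i\int g(w)\,|w|^{-\theta}\frac{w_i}{|w|}\,m(dw)=\nu(g).$$
So $\nu$ is invariant. In the coordinates $\pi=w/|w|$ and $\rho=|w|$, we have $\nu=\mu\otimes d\rho/\rho$. A trade multiplies $\rho$ by $e^{W/b}$, which preserves $d\rho/\rho$, and the new price does not depend on $\rho$. Hence $\mu$ is stationary.

*Step 4: coupling.* We couple any two price paths so that
$$\mathbb E|\pi_t-\tilde\pi_t|\le Ke^{-ct}, \tag{9}$$
uniformly in their starting points. This gives the remaining claims.

For $\gamma\le1$, use the same traders. With $\lambda=e^{-W/b}$, the new prices have the form $\lambda\pi\oplus rp$ and $\lambda\tilde\pi\oplus\tilde rp$, and by symmetry we may assume $r\le\tilde r$. The operation $\oplus$ is nondecreasing and 1-Lipschitz in each argument, so $(\pi_i'-\tilde\pi_i')_+\le\lambda(\pi_i-\tilde\pi_i)_+$. Summing over $i$ gives $|\pi'-\tilde\pi'|\le\lambda|\pi-\tilde\pi|$, and (9) follows.

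For $\gamma>1$ we use a truncated metric, as in [16]. Take $y=\pi^{1/\gamma}/|\pi^{1/\gamma}|\in\Delta$ as the state. Put $a=\hat p^{1/\gamma}\in\Delta$ and $S(y)=\sum_iy_i^\gamma\in[n^{1-\gamma},1]$. The update is $y'=(y+\ell a)/(1+\ell)$, where, given $a$, the variable $\ell$ has density
$$\gamma\theta\,(1+\ell)^{-\gamma\theta-1}\,S(y)^\theta\,S(y')^{-\theta-1}\sum_ia_i\,(y_i')^{\gamma-1}.$$
Give both chains the same $a$, and couple $\ell$ and $\tilde\ell$ maximally. Let $\beta=\min(1,\gamma-1)$ and $\delta=|y-\tilde y|^\beta$. Then:

* $\Pr[\ell\ne\tilde\ell]\le K\delta$, because the factors after $(1+\ell)^{-\gamma\theta-1}$ are bounded and uniformly $\beta$-Hölder in $y$.
* For $\ell\ge1$ both densities are at least $c(1+\ell)^{-\gamma\theta-1}$, because $y'\ge a/2$.
* If $\ell=\tilde\ell$, then $\delta$ is multiplied by $(1+\ell)^{-\beta}$.

Let $d=\min(1,L\delta)$. When $d<1$, these facts give $\mathbb Ed'\le K\delta+(1-c_1)L\delta$, with $c_1>0$ independent of $L$. Fixing $L=\max(1,2K/c_1)$ gives $\mathbb Ed'\le(1-c_1/2)d$. When $d=1$, there is a probability at least $c_2>0$ that $\ell=\tilde\ell$ is large enough to make $d'\le1/2$. So $\mathbb Ed$ contracts by a fixed factor at every step. Since $|y-\tilde y|\le2d$ and $\pi=y^\gamma/S(y)$ is Lipschitz in $y$, (9) follows. $\square$

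### 3.1 The tilted average

Identity (4) has only prices on its left and only beliefs on its right. Take $z=q^{\gamma-1}$ and put $\kappa:=(1-\gamma)\theta$. For $\gamma\neq1$ it becomes
$$\int e^{-\kappa D(\pi,q)}\,\mu(d\pi)=A\,e^{-\kappa f(q)}. \tag{10}$$
We therefore define the *tilted average* $\hat\pi_T$ as any minimizer over $\Delta^\circ$ of
$$L_T(q):=-\frac1\kappa\log\Big(\frac1T\sum_{t=1}^Te^{-\kappa D(\pi_t,q)}\Big).$$
At $\gamma=1$ we set $L_T(q)=\frac1T\sum_t\mathrm{KL}(\pi_t,q)$, whose minimizer is the ordinary average $\bar\pi_T$.

Outlying prices are thus discounted when traders are bolder than Kelly bettors, and emphasized when they are more cautious. For risk-neutral traders, $\hat\pi_T$ maximizes $\sum_t\min_i(q_i/\pi_{t,i})^\theta$.

**Theorem 2.** *Fix $\gamma\ge0$, $\theta>0$, $\mathcal P$ and the starting price. There is a constant $c_0\in\mathbb R$ such that, almost surely,*
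$$L_T(q)=f(q)+c_0+O\big(\sqrt{\log T/T}\big)$$
*uniformly on compact subsets of $\Delta^\circ$. Almost surely, $\hat\pi_T$ exists for all large $T$, converges to $\pi^*$, and satisfies $f(\hat\pi_T)-f(\pi^*)=O(\sqrt{\log T/T})$.*

*Proof.* Let $P$ be the transition operator, and let $h$ be Hölder on $\Delta$. By (9) and Jensen's inequality, $g=\sum_{t\ge0}(P^th-\mu(h))$ converges uniformly, and $g-Pg=h-\mu(h)$. So $\sum_{t\le T}(h(\pi_t)-\mu(h))$ is a martingale with bounded increments, plus a bounded term. Azuma's inequality gives
$$\Pr\Big[\Big|\frac1T\sum_{t\le T}h(\pi_t)-\mu(h)\Big|>\epsilon+\frac KT\Big]\le2e^{-T\epsilon^2/K}, \tag{11}$$
where $K$ depends on $h$ only through its Hölder exponent and constant.

Let $\gamma\ne1$ and $\psi_q(\pi):=e^{-\kappa D(\pi,q)}=\|\pi q^{\gamma-1}\|^{-\theta}$. For $q$ in a compact set $Q\subset\Delta^\circ$, these functions are bounded between positive constants, uniformly Hölder in $\pi$, and uniformly Lipschitz in $q$. Apply (11) on a $1/T$-net of $Q$, with $\epsilon$ a large multiple of $\sqrt{\log T/T}$. Borel–Cantelli and (10) give the first claim. For $\gamma=1$, apply the same argument to $\mathrm{KL}(\cdot,q)$, noting that $|U|=1$ and so $\mu(\pi)=\mathbb Ep$.

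The other claims follow once the minimization is eventually confined to a fixed compact set. For $\gamma\ge1$ this holds because $L_T$ is convex and converges locally uniformly to a function with a unique minimizer.

For $\gamma<1$, we are maximizing the empirical mean of $\psi_q$. If $\min_iq_i\le\epsilon$, then, using $D\ge0$,
$$\psi_q(\pi)\le h_\epsilon(\pi):=\max\big(1,\ \epsilon^{\gamma-1}\min_j\pi_j\big)^{-\theta}.$$
Since $\mu$ is carried by $\Delta^\circ$, we have $\mu(h_\epsilon)\to0$ as $\epsilon\to0$. Choose $\epsilon$ with $\mu(h_\epsilon)<\mu(\psi_{\pi^*})$. By (11), eventually $\pi^*$ does better than all such $q$. $\square$

The mirror descent guarantee used in [14] has an error term proportional to $1/b$, which is why liquidity must grow there. Theorem 2 has no such term, and the market maker's worst-case loss stays bounded.

## 4 Market making as exact sampling

We now allow a general market maker. Assume that $C$ is twice continuously differentiable with bounded Hessian, that it is strictly convex on $H:=\{s:\sum_is_i=0\}$, and that its set of prices is $\Delta^\circ$. We identify share vectors that differ by a multiple of $\mathbf 1$, so the state lies in $H$.

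Each trader places a *market order*. She draws a nonzero bundle $v\ge0$ from a distribution $\mathcal V$, independently of her wealth, and buys as many units of $v$ as she can afford. For example, $v$ may be the indicator of an event on which she wishes to bet.

Call $\mathcal V$ *regular* if it is not carried by a proper linear subspace and has a Walrasian equilibrium $\pi^*\in\Delta^\circ$, that is,
$$\mathbb E\Big[\frac{v}{\pi^*\cdot v}\Big]=\mathbf 1. \tag{12}$$
The equilibrium is then unique, since it minimizes the strictly convex function $-\mathbb E\log(q\cdot v/|v|)$ of $q$.

**Theorem 3.** *Fix any such $C$, and let wealth $W>0$ have mean $\overline W$ and finite variance.*

*(a) If $W$ is exponential, then for every regular $\mathcal V$ the unique stationary distribution on $H$ has density proportional to*
$$\sigma(s)=\exp\Big(-\frac{C(s)-\pi^*\cdot s}{\overline W}\Big),$$
*and $\bar\pi_T\to\pi^*$ almost surely from every starting state.*

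*(b) Conversely, if $\bar\pi_T\to\pi^*$ almost surely from $s_0=0$ for every regular $\mathcal V$, then $W$ is exponential.*

The density $\sigma$ has the form of a conjugate prior, and the computation of its mean below is that of Diaconis and Ylvisaker [8]. For the LMSR, the price is $\mathrm{Dirichlet}(\theta\pi^*)$. Moving until a potential has risen by an exponential amount is also the device behind rejection-free samplers [20]. Those samplers are given their target, whereas here no participant knows $\pi^*$.

*Proof of (a).* Write $q=\pi^*$. Every point of $\Delta$ near $q$ is a gradient of $C$. The corresponding supporting hyperplanes, together with convexity, give on $H$
$$C(s)-q\cdot s\ge c|s|-K,\qquad(\nabla C(s)-q)\cdot s\ge c|s|-K. \tag{13}$$
So $\sigma$ is integrable on $H$. Moreover $\int_H\nabla\sigma=0$, which says that the mean price under $\sigma$ is $q$.

Given $s$ and $v$, the number $\ell$ of units bought has density
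$$\overline W^{-1}e^{-(C(s+\ell v)-C(s))/\overline W}\,v\cdot\nabla C(s+\ell v).$$
Starting from $\sigma$ and substituting $s=s'-\ell v$, the density after one trade is
$$\sigma(s')\,\mathbb E\Big[v\cdot\nabla C(s')\int_0^\infty\frac{e^{-\ell\,q\cdot v/\overline W}}{\overline W}\,d\ell\Big]=\sigma(s')\,\nabla C(s')\cdot\mathbb E\Big[\frac v{q\cdot v}\Big]=\sigma(s').$$

Let $N$ be the first time at which the bundles drawn span $\mathbb R^n$. It is almost surely finite. Given the bundles, the quantities bought have a positive joint density. So for $k\ge N$, before projecting to $H$, the conditional law of $s_k$ is equivalent to Lebesgue measure on $s_0+\mathrm{cone}(v_1,\dots,v_k)$.

Two translates of a solid cone share an open set. For large $k$, therefore, no two starting states have mutually singular $k$-step laws. Distinct ergodic stationary laws would provide such a pair, so the stationary law is unique and ergodic. Birkhoff's theorem gives $\bar\pi_T\to q$ from almost every start. Since $s_N$ has a density, the same holds from every start. $\square$

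### 4.1 Why wealth must be exponential

For the converse, we use many nearly riskless orders to bring the market into a known distribution, and then probe it with a rare large order.

*Proof of (b).* Fix $q\in\Delta^\circ$, take $\epsilon$ small, and put $\delta=\epsilon^{5/2}$. Let $\mathcal V$ give mass $\delta$ to $v^0=\mathbf 1+e_1$ and mass $\alpha_i$ to $v^i=\mathbf 1+\epsilon e_i$. Choose the $\alpha_i$, with sum $1-\delta$, so that
$$\frac{\epsilon\alpha_i}{1+\epsilon q_i}+\frac{\delta\,1\{i=1\}}{1+q_1}\quad\text{does not depend on } i. \tag{14}$$
Then $\alpha_i\to1/n$ as $\epsilon\to0$. By (14), $\mathbb E[v/(q\cdot v)]$ is a multiple of $\mathbf 1$, and its inner product with $q$ is $1$. So $\mathcal V$ is regular with equilibrium $q$.

*Step 1: one trade.* Let $\tau(s)\le\overline W$ be the expected number of units bought by an order for $v^0$ at state $s$. This function is continuous and does not depend on $q$ or $\epsilon$.

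An order for $v^i$, $i\ge1$, buys $\ell$ units, where $\ell+C(s+\epsilon\ell e_i)-C(s)=W$. Hence $W/(1+\epsilon)\le\ell\le W$, and the Hessian bound gives $\ell=W/(1+\epsilon\pi_i)+O(\epsilon^2W^2)$. By (14), the increment $\xi\in H$ of the state satisfies, modulo $\mathbf 1$ and uniformly in $s$,
$$\mathbb E\xi=\epsilon^2\,\overline W\sum_i\alpha_i(q_i-\pi_i)e_i+\delta\Big(\tau(s)-\frac{\overline W}{1+q_1}\Big)e_1+O(\epsilon^3). \tag{15}$$
Also $\mathbb E[\xi\xi^\top]=\epsilon^2\,\mathbb E[W^2]\,I_H/n+o(\epsilon^2)$.

Put $\omega=\mathbb E[W^2]/(2\overline W)$, and let $P$ be the transition operator. For smooth compactly supported $g$ on $H$, Taylor's theorem gives the uniform limit
$$\frac{n}{\epsilon^2\overline W}(Pg-g)\ \longrightarrow\ \mathcal Lg:=(q-\nabla C)\cdot\nabla g+\omega\operatorname{tr}\nabla^2g. \tag{16}$$
The remainder in $Pg-g$ is bounded by a multiple of $\delta+\mathbb E\min(\epsilon^2W^2,\epsilon^3W^3)=o(\epsilon^2)$.

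*Step 2: the limiting law.* Let $\mu_\epsilon$ be the average of the laws of $s_0,\dots,s_{T-1}$. By hypothesis, we can choose $T\ge\epsilon^{-4}$ so that $|\mu_\epsilon(\pi)-q|\le\epsilon$. For small $\epsilon$, (13) and (15) show that one trade increases $s\cdot s$ by at most $\epsilon^2(K-c|s|)$ in expectation. Summing over trades,
$$0\le\mathbb E[s_T\cdot s_T]\le T\epsilon^2\big(K-c\,\mu_\epsilon(|s|)\big).$$
So the measures $\mu_\epsilon$ are tight, and $\mathbb Es_T/T=O(\epsilon^3)$.

Since $\mu_\epsilon(Pg-g)=O(1/T)$, (16) shows that each limit point $\mu_0$ satisfies $\mu_0(\mathcal Lg)=0$ for all test functions $g$. By Echeverría's theorem [12, Theorem 4.9.17], such a probability measure is stationary for the diffusion generated by $\mathcal L$. This is a nondegenerate Langevin diffusion with bounded Lipschitz drift. Its only stationary law has density proportional to $e^{(q\cdot s-C(s))/\omega}$.

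Now average (15) against $\mu_\epsilon$. The left side is $\mathbb Es_T/T=O(\epsilon^3)$, and the first term on the right is also $O(\epsilon^3)$. Dividing by $\delta$ and letting $\epsilon\to0$ gives
$$\mu_0(\tau)/\overline W=1/(1+q_1). \tag{17}$$

*Step 3: inversion.* Exponential wealth with mean $\omega$ has the same value of $\omega$, and satisfies the hypothesis by (a). Let $\tau_0$ be its version of $\tau$. Subtracting the two instances of (17),
$$\int_H\Big(\frac{\tau(s)}{\overline W}-\frac{\tau_0(s)}\omega\Big)e^{-C(s)/\omega}\,e^{q\cdot s/\omega}\,ds=0\qquad\text{for all } q\in\Delta^\circ.$$
By uniqueness of Laplace transforms and continuity, $\tau/\overline W=\tau_0/\omega$ everywhere.

Let $J$ be the inverse of the increasing bijection $x\mapsto C(xv^0)$ of $\mathbb R$. At the state $J(y)v^0$,
$$\tau=\mathbb E[J(y+W)-J(y)]=\int_0^\infty\Pr[W>x]\,J'(y+x)\,dx.$$
So the integrable function $\eta(x)=\Pr[W>x]/\overline W-e^{-x/\omega}/\omega$ on $(0,\infty)$ satisfies $\int_0^\infty\eta(x)J'(y+x)\,dx=0$ for all $y$.

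The derivative $J'$ is monotone, nonconstant and lies in $[1/2,1]$, and $J''$ is bounded. Hence $J''$ is integrable with nonzero integral, and we may differentiate to get $\int_0^\infty\eta(x)J''(y+x)\,dx=0$. It follows that the Fourier transform of $\eta$ vanishes near $0$.

Because $\eta$ is supported on a half-line, its transform is holomorphic in a half-plane and continuous up to the boundary. By Schwarz reflection it vanishes identically. Thus $\Pr[W>x]=(\overline W/\omega)e^{-x/\omega}$, and $W>0$ forces $\overline W=\omega$. $\square$

## 5 Worked examples

We return to the LMSR and the traders (1), and compute the error of the ordinary average. By (11), $\bar\pi_T$ converges to the stationary mean $\mu(\pi)$.

**Example: two outcomes, risk-neutral traders.** This is the setting of [18, 19]. Identify prices and beliefs with their first coordinates, and let $F$ be the distribution function of beliefs.

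**Corollary 1.** *For $n=2$ and $\gamma=0$, the stationary distribution on $(0,1)$ is*
$$\mu(dq)\ \propto\ e^{-\theta f(q)}\Big(dF(q)+\theta\,\frac{F(q)(1-F(q))}{q(1-q)}\,dq\Big).$$

*Proof.* By (8), $M(w)=c|w|^\theta e^{-\theta f(q)}$, where $q=w_1/|w|$. In the coordinates $\log w_1,\log w_2$ we have $\partial_1M=\theta(1-F(q))M$ and $\partial_2M=\theta F(q)M$ almost everywhere. Hence, as distributions,
$$m=\partial_1\partial_2M=\theta M\big(\partial_1F+\theta F(1-F)\big).$$
Divide by $|w|^\theta$ and use $d\log(w_1/w_2)=dq/(q(1-q))$. $\square$

Suppose half the traders have belief $0$ and half have belief $1/2$. Then $\pi^*=1/2$, and $e^{-\theta f(q)}\propto(q(1-q))^{\theta/2}$ on $(0,1/2]$, which carries $\mu$. Integrating, with $\mathrm B$ the beta function,
$$\lim_T\bar\pi_T=\frac12-\frac1{2+\theta\,\mathrm B(\theta/2,1/2)}.$$
The bias is asymptotic to $(2\pi\theta)^{-1/2}$. At $\theta=2$ the price equals $1/2$ a third of the time and is otherwise uniform on $(0,1/2)$, so its average is $1/3$. At $\theta=100$ the average is still only about $0.463$. The tilted average converges to $1/2$ in both cases.

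**Example: nearly unanimous traders.** When beliefs are close together, the ordinary average lies, to second order, between the equilibrium and the mean belief $\bar p=\mathbb Ep$.

**Corollary 2.** *Fix $\gamma,\theta>0$ and $p_0\in\Delta^\circ$. If all beliefs lie within $\epsilon$ of $p_0$, then*
$$\lim_T\bar\pi_T=\pi^*+\frac{\bar p-\pi^*}{1+\gamma\theta}+O(\epsilon^3).$$

*Proof.* Let $q=\pi^*$, and normalize beliefs in (3) by $\hat p=p/\|pq^{\gamma-1}\|$ instead. Step 1 of Theorem 1 still gives (4), and Steps 2 and 3 use nothing else about $\mu$. By uniqueness, the resulting measure is unchanged.

Now $U=qX^\gamma$, where $X=\int x(p,q)\,G(dp)$. We have $q\cdot X=1$, and $\mathbb EX=\mathbf 1$ by market clearing. The variance formula for a Dirichlet process gives $\operatorname{Var}X_i=\operatorname{Var}x_i(p,q)/(1+\gamma\theta)$. Market clearing also reads $q=(\mathbb E\hat p^{1/\gamma})^\gamma$, so $q=p_0+O(\epsilon)$.

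For any random $Y=\mathbf 1+O(\epsilon)$ with $q\cdot Y=1$ and $\mathbb EY=\mathbf 1$, Taylor expansion gives $|qY^\gamma|=1+O(\epsilon^2)$ and
$$\mathbb E\frac{q_iY_i^\gamma}{|qY^\gamma|}=q_i+\frac{\gamma(\gamma-1)}2\,q_i\Big(\operatorname{Var}Y_i-\sum_jq_j\operatorname{Var}Y_j\Big)+O(\epsilon^3).$$
For $Y=x(p,q)$ the left side is $\bar p_i$. For $Y=X$ it is $\mu(\pi_i)+O(\epsilon^3)$, since the weight $|U|^{-\theta}$ is $1+O(\epsilon^2)$ and the price varies by $O(\epsilon)$. Comparing the two proves the claim. $\square$

For two outcomes, the same expansion gives the familiar static gap (compare [24]):
$$\bar p_1-\pi_1^*=\frac{\gamma-1}{2\gamma}\,\frac{\pi^*_2-\pi^*_1}{\pi^*_1\pi^*_2}\operatorname{Var}p_1+O(\epsilon^3).$$
Together the two examples show that, at any liquidity, the Kelly bettors are the only members of the family (1) for whom the ordinary average is always exact.

## 6 Conclusion and future work

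With exponential wealth, the stochastic market of [14] can be solved at finite liquidity for the traders considered here, and a suitable average of its prices recovers the equilibrium without bias.

The solution has limits. The tilted average requires knowing $\gamma$ and $b/\overline W$, and we have not tracked how the constants in Theorem 2 depend on them. Theorem 1 assumes a common risk parameter, and for $\gamma>0$ it does not cover CRRA traders who optimize a single block trade. It would be interesting to know whether mixed populations admit an exact average, and whether the risk-neutral formula with three or more outcomes extends beyond the LMSR.
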